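# An Exact Complexity Threshold for Memoryless Policies under Bounded Goal Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far generalisation guarantees for memoryless policies can be pushed in nondeterministic planning, when the goal must be reached with probability 1. Chen et al. (2026) state that finitely many first-order rules solve every problem of a domain whose goal facts can be achieved in any order by subpolicies with at most $C$ states. We strengthen this assumption with a parameter $K\ge C$: every subpolicy with at most $K$ states must leave the remaining goal facts achievable in the same way. An agent that remembers constantly many facts solves all such problems in polynomial time per step. Without memory, the stated guarantee fails. In one fixed domain, for $C=2$ and every finite $K$, each policy definable by first-order rules, or in fixed-point logic with counting, fails on some problem under some tie-breaking. We then determine what arbitrary efficient policies can do. For fixed $C\le K$, every domain has a polynomial-time memoryless policy for these problems **if and only if $K\ge C^2-C+1$ or $\mathrm P=\mathrm{NP}$**. If subpolicies must be acyclic, the threshold is $\binom C2+1$.

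| Agent | $C\le K\le C^2-C$ | $C^2-C+1\le K<\infty$ |
|---|---|---|
| Polynomial time, remembers $O(1)$ facts | yes | yes |
| Polynomial time, memoryless | iff $\mathrm P=\mathrm{NP}$ | yes |
| First-order rules, arbitrary tie-breaking | no | no |

*Table 1: For fixed $C\ge2$ and $K$, does every domain have an agent of the given kind that solves all its $\mathrm{GI}(C,K)$ problems (Definition 1)?*

## 1 Introduction

Long-horizon problems become manageable when their goals can be achieved one at a time. We study whether this remains true for an agent that chooses each action from the current state and goal alone.

The BISON system of Chen et al. [1] builds such agents. It regresses goals through demonstrations and lifts the results to prioritised condition-action rules, which are matched afresh after every action. Theorem 1 of [1] states that some finite dataset yields rules that solve every problem with *$C$-bounded goal independence*. The argument collects a small policy for each single-goal subproblem and merges these into one policy.

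We show that merging has an unavoidable cost. When small policies overlap, a memoryless agent cannot tell which one it was following. Nondeterministic outcomes can then carry it from one to another, until it achieves a goal fact in a way that no small policy would have. Goal independence promises nothing about the resulting state. We determine exactly how much stronger the promise must be.

The contributions are as follows.

- We give a domain with three action schemata in which no finite rule set solves all 2-bounded goal independent problems under all tie-breakings. Negation, counting and recursion do not help, and neither does requiring all subpolicies up to any fixed size $K$ to be harmless (Theorem 1).
- For every $C\ge2$ we give a domain in which, unless $\mathrm P=\mathrm{NP}$, no polynomial-time memoryless policy suffices when $K\le C^2-C$ (Theorem 2). This holds for any learner and any data.
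- For every domain and $C$ we construct a polynomial-time memoryless policy that suffices when $K=C^2-C+1$ (Theorem 3). This gives the exact threshold (Theorem 4), and we also find it for acyclic subpolicies (Theorem 5).

## 2 Related Work

**Goal Regression and Generalised Planning.** The closest work is [1] and its deterministic predecessor MOOSE [2]. MOOSE assumes that every optimal single-goal plan is harmless, and it executes whole plans as macro actions. Our negative results rely on nondeterminism and do not concern that setting. General policies for nondeterministic domains are learned in [3], and policies with registers are studied in [4, 5]. Our work identifies when such memory is needed to exploit goal independence.

**Limits of Compact Policies.** Under standard complexity assumptions, efficient universal plans and succinct MDP policies do not exist in general [6, 7]. Search-free policies likewise cannot cover classes with NP-hard plan existence [5]. Counting logics limit what graph networks can represent about optimal plans [8, 9]. Our setting differs in that optimality is not required and a greedy agent solves every problem efficiently. The difficulty comes from forgetting.

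**Borrowed Techniques.** We use formulas that counting logic cannot distinguish [10, 11], the symmetry argument for anonymous rings [13], the falsified-clause search problem [14], and the pruning argument for selective and membership comparable sets [15, 16]. The upper bound simulates distributed colouring [17, 18] locally, as in [19]. Balliu et al. [20, Theorem 1.5] show that minimal covers by sets of bounded size can be found in $O(\log^* n)$ distributed rounds. Simulating that many rounds at polynomial degree does not give polynomial time, so we prove the version we need (Lemma 6). Its first step resembles the proposal technique of [21].

## 3 Problem Statement

**Relational Planning.** We use the high-level model of [1]. A *domain* consists of predicates and action schemata. A ground action $a$ has a set of preconditions and one or more outcomes $(\mathit{add}_i,\mathit{del}_i)$. A state $s$ is a set of facts. If it contains the preconditions, the successors of $s$ under $a$ are the states $(s\setminus \mathit{del}_i)\cup \mathit{add}_i$. A *problem* $\langle O,s_0,G\rangle$ has objects named by binary strings, an initial state, and a set of goal facts. The domain and the parameters $C,K$ are constants in all running times.

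A *memoryless policy* maps $(O,s,G)$ to a ground action. It is a *solution* if, in every non-goal state it reaches from $s_0$, its action is applicable and it can still reach a state containing $G$. Equivalently, it reaches the goal with probability 1 when all outcomes have positive probability.

**Subpolicies.** A *subpolicy* for $g\in G$ is a nonempty partial map $\sigma$ from states without $g$ to applicable actions, such that:

- (S1) every successor under $\sigma$ lies in $\operatorname{dom}\sigma$ or contains $g$;
- (S2) from every state of $\operatorname{dom}\sigma$, a state containing $g$ is reachable under $\sigma$;
- (S3) no action used by $\sigma$ deletes a fact of $G\setminus\{g\}$.

Its *size* is $|\operatorname{dom}\sigma|$. It is a subpolicy *from* $s$ if $s\in\operatorname{dom}\sigma$. Its *exits* from $s$ are the states containing $g$ that it can reach from $s$. It is *rooted* at $s$ if it can reach its whole domain from $s$.

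**Definition 1 (Goal Independence with Tolerance $K$).** Let $1\le C\le K$. The *checkpoints* of a problem form the least set of states that contains $s_0$ and is closed under the following rule. If $s$ is a checkpoint, $g\in G\setminus s$, and $\sigma$ is a subpolicy for $g$ from $s$ of size at most $K$, then all exits of $\sigma$ from $s$ are checkpoints.

The problem is in $\mathrm{GI}(C,K)$ if for every checkpoint $s$ and every $g\in G\setminus s$ there is a subpolicy for $g$ from $s$ of size at most $C$.

Increasing $K$ shrinks the class. The definition in [1] asks that, for every goal ordering, a solution results from adding subpolicies of size at most $C$ goal by goal. It does not say which subpolicies are chosen. In a $\mathrm{GI}(C,C)$ problem this procedure only needs subpolicies from checkpoints, so it succeeds whichever are chosen. Our negative results therefore apply whether [1] is read as requiring success for some choice, for every smallest choice, or for every choice of size at most $C$.

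**What Does Memory Provide?** Let $g(s)$ be the lexicographically first fact of $G\setminus s$. The subpolicies of size at most $C$ rooted at $s$ can be listed in polynomial time, since each arises from at most $C$ choices of a ground action. Let $\gamma_s$ be the first one for $g(s)$, if there is one.

The *committed agent* follows $\gamma_s$ from a checkpoint $s$ to an exit, and repeats. It solves every $\mathrm{GI}(C,C)$ problem. It needs to remember only the constantly many facts on which $s$ differs from the current state. In a deterministic domain even this is unnecessary: always starting a shortest plan for $g(s)$ that satisfies (S3) traces out a subpolicy of size at most $C$.

**Problem Statement Summary.** For which $C$ and $K$ does every domain have one memoryless policy, given by rules or computable in polynomial time, that solves all its $\mathrm{GI}(C,K)$ problems?

## 4 Constructing Hard Problems for Memoryless Policies

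In our domain an agent roams through overlapping rooms until one of them opens. Each room holds a formula, which determines whether the remaining goals can be completed there. All proofs are in Appendix A.

**The domain.** For $C\ge2$, the domain $\mathcal D_C$ has three schemata.

| Schema | Preconditions | Outcomes |
|---|---|---|
| $\mathit{roam}(u,e,u_1,\dots,u_C,j)$ | $\mathit{at}(u)$, $\mathit{in}(u,e)$, $\mathit{room}(e,u_1,\dots,u_C)$ | All delete $\mathit{at}(u)$. Outcome $i\in\{1,\dots,C\}$ adds $\mathit{at}(u_i)$. Outcome 0 adds $\mathit{open}(e)$ and $\mathit{done}(j)$. |
| $\mathit{flip}(e,x,y,j)$ | $\mathit{open}(e)$, $\mathit{fresh}(e,x,y)$ | Both delete $\mathit{fresh}(e,x,y)$ and add $\mathit{done}(j)$. One adds $\mathit{false}(x)$, the other $\mathit{false}(y)$. |
| $\mathit{cash}(e,x,y,z,j)$ | $\mathit{open}(e)$, $\mathit{clause}(e,x,y,z)$, $\mathit{false}(x)$, $\mathit{false}(y)$, $\mathit{false}(z)$ | Adds $\mathit{done}(j)$. |

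**The problems.** A *map* $H$ has finitely many *places* and *rooms*. Each room is a list of $C$ distinct places, and each place lies in some room. The *girth* of $H$ is that of its bipartite incidence graph. We write $\operatorname{dist}(v,e)$ for the least number of rooms, counting $e$, on a path from place $v$ to room $e$ in this graph.

Let $\Phi=(\varphi_e)$ give each room a 3-CNF formula over its own variables, at most $m$ per room. Clauses may repeat literals. The objects are the places, the rooms, the literals, and $m+2$ *jobs*. The state $s[u]$ contains:

- $\mathit{at}(u)$;
- the $\mathit{in}$ and $\mathit{room}$ facts describing $H$;
- $\mathit{fresh}(e,x,\neg x)$ for each variable $x$ of $\varphi_e$;
- $\mathit{clause}(e,x,y,z)$ for each clause $x\vee y\vee z$ of $\varphi_e$.

The problem $\mathbf P(H,\Phi,v)$ starts in $s[v]$, and its goal is $\mathit{done}(j)$ for every job $j$.

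If $\varphi_e$ is unsatisfiable, opening $e$ is harmless: the flips eventually falsify a clause, which completes any remaining job. If $\varphi_e$ is satisfiable, the flips may run out first.

**Example 1 (Two Rooms).** Take $C=K=2$ and rooms $e=(u,c)$ and $e'=(c,w)$, with exactly one of the two formulas unsatisfiable. Start at $u$ if it is $\varphi_e$, and at $w$ otherwise. Every subpolicy of size 2 stays in the starting room, so the problem is in $\mathrm{GI}(2,2)$. But the first action may lead to $s[c]$, which does not record the starting place. There a memoryless policy must work out which formula is unsatisfiable.

### 4.1 Defeating Rule-Based Policies via Symmetry

A rule set *allows* the actions of its best-priority matching rules. A *tie-breaking* is a memoryless policy that selects among the allowed actions.

The rule language of [1] has an elementary weakness, because it sees only $s$ and $G\setminus s$. Suppose $a(x)$ consumes $p(x)$ to produce $q$, and $s_0=\{p(1),p(2)\}$. The goals $\{q,p(1)\}$ and $\{q,p(2)\}$ look the same but need different actions. This already contradicts [1, Theorem 1], although a richer language handles the example. The next theorem covers such richer languages.

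View $(O,s,G)$ as a structure with two relations per predicate, one for $s$ and one for $G$. Let $\mathsf C^k$ be first-order logic with counting quantifiers and $k$ variables. A set-valued policy is *$k$-invariant* if whether it allows $a(\bar o)$ depends only on $a$ and the $\mathsf C^k$ formulas true of $\bar o$. Every finite prioritised set of first-order rules is $k$-invariant for some $k$. So is every policy definable in fixed-point logic with counting (see [11, §2.1]).

The proof arranges the rooms in a long ring whose formulas the policy cannot distinguish. By symmetry, the policy must allow a walk around the whole ring.

**Theorem 1.** For all integers $K\ge2$ and $k$, and every $k$-invariant policy for $\mathcal D_2$, some tie-breaking of the policy fails to solve some $\mathrm{GI}(2,K)$ problem.

### 4.2 Defeating Polynomial-Time Policies via Forced Drift

A general program can break symmetry using object names. We therefore build a map in which *every* choice of one room per place lets the agent drift, from some start, through $C$ rooms. A subpolicy that reaches the last room needs $1+C(C-1)$ states. For smaller $K$, that room may hold the only satisfiable formula. A correct policy thus identifies a formula that is not the only satisfiable one, and this suffices to solve SAT.

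**Theorem 2.** Let $2\le C\le K\le C^2-C$. If a polynomial-time memoryless policy solves all $\mathrm{GI}(C,K)$ problems of $\mathcal D_C$, then $\mathrm P=\mathrm{NP}$.

## 5 Constructing Memoryless Policies via Minimal Covers

We now limit the drift to $C$ small subpolicies, in any domain. Fix $(O,G)$ and $g\in G$. A *patch* is a rooted subpolicy for $g$ of size at most $C$, and it *covers* the states in its domain. A family of patches covering a set $W$ is *minimal* for $W$ if each member covers some state of $W$ that no other member covers.

**Step 1: cover the states.** Let $W_1$ be the set of states covered by some patch. Choose a minimal cover $\mathcal F_1$ of $W_1$.

**Step 2: cover the overlaps.** For $i=1,\dots,C$, let $W_{i+1}$ consist of the states of $W_i$ covered by at least two members of $\mathcal F_i$. Choose a minimal cover $\mathcal F_{i+1}\subseteq\mathcal F_i$ of $W_{i+1}$. We will see that $W_{C+1}=\emptyset$.

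**Step 3: select a patch.** For $s\in W_1$, take the largest $i$ with $s\in W_i$. Exactly one member $\sigma_s$ of $\mathcal F_i$ covers $s$. Set $\pi_g(s)=\sigma_s(s)$.

**Putting the steps together.** In state $s$, the policy returns $\pi_{g(s)}(s)$. The families $\mathcal F_i$ can be exponentially large and are never built. We define them by a distributed algorithm on the state space, whose output near one state can be computed in polynomial time.

**Theorem 3.** For every domain and every $C\ge1$, some deterministic polynomial-time memoryless policy solves all $\mathrm{GI}(C,\,C^2-C+1)$ problems.

**The exact threshold.** If $\mathrm P=\mathrm{NP}$, a memoryless policy can test directly whether an exit is harmless. With Theorems 2 and 3, this settles the polynomial-time question.

**Theorem 4.** Fix integers $1\le C\le K$. Every domain has a polynomial-time memoryless policy solving all its $\mathrm{GI}(C,K)$ problems if and only if $K\ge C^2-C+1$ or $\mathrm P=\mathrm{NP}$.

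**Subpolicies without loops.** The subpolicies in Section 4 retry until a room opens. Forbidding loops roughly halves the threshold. Let $\mathrm{GI}^{\mathrm{ac}}(C,K)$ be defined as in Definition 1, using only subpolicies that can never revisit a state.

**Theorem 5.** Fix integers $1\le C\le K$. Every domain has a polynomial-time memoryless policy solving all its $\mathrm{GI}^{\mathrm{ac}}(C,K)$ problems if and only if $K\ge\binom C2+1$ or $\mathrm P=\mathrm{NP}$. The lower bound holds in a single domain with at most two outcomes per action.

## 6 Discussion, Limitations, and Conclusion

Bounded goal independence makes planning easy for an agent that commits to a subpolicy. Unless $\mathrm P=\mathrm{NP}$, it does not guarantee an efficient memoryless policy. One can restore a guarantee by keeping a few facts in memory. Alternatively, one can assume tolerance $C^2-C+1$ and use a policy that breaks symmetry. More data cannot replace either change.

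**Limitations.** Our domains are worst-case constructions, and the results do not question the experiments in [1]. As in [1], success means probability 1. Under uniformly random outcomes, the failures we exhibit may be exponentially unlikely. The degree of the polynomial in Theorem 3 grows rapidly with $C$, so that policy is not a practical algorithm.

## References

1. D. Z. Chen, T. Hofmann, T. Q. Klassen, S. A. McIlraith. Learning bilevel policies over symbolic world models for long-horizon planning. arXiv:2605.15975, 2026.
2. D. Z. Chen, T. Hofmann, T. Q. Klassen, S. A. McIlraith. Satisficing and optimal generalised planning via goal regression. arXiv:2511.11095, 2025.
3. T. Hofmann, H. Geffner. Learning generalized policies for fully observable non-deterministic planning domains. IJCAI, 2024.
4. B. Bonet, D. Drexler, H. Geffner. On policy reuse: an expressive language for representing and executing general policies that call other policies. ICAPS, 2024.
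5. D. Drexler, S. Ståhlberg, M. Fritzsche, B. Bonet. Learning how to search for plans with exponentially less space. arXiv:2610.10954, 2026.
6. P. Jonsson, P. Haslum, C. Bäckström. Towards efficient universal planning: a randomized approach. *Artif. Intell.*, 2000.
7. P. Liberatore. On polynomial sized MDP succinct policies. *JAIR*, 2004.
8. S. Ståhlberg, B. Bonet, H. Geffner. Learning general optimal policies with graph neural networks: expressive power, transparency, and limits. ICAPS, 2022.
9. Plan length is not difficulty: matched planning tasks and Weisfeiler-Leman limits for learned heuristics. arXiv:2612.33608, 2026.
10. A. Atserias, A. Bulatov, A. Dawar. Affine systems of equations and counting infinitary logic. *Theor. Comput. Sci.*, 2009.
11. A. Atserias, A. Dawar. Definable inapproximability: new challenges for Duplicator. arXiv:1806.11307, 2018.
12. L. Hella. Logical hierarchies in PTIME. *Inf. Comput.*, 1996.
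13. D. Angluin. Local and global properties in networks of processors. STOC, 1980.
14. L. Lovász, M. Naor, I. Newman, A. Wigderson. Search problems in the decision tree model. *SIAM J. Discrete Math.*, 1995.
15. A. Selman. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Math. Syst. Theory*, 1979.
16. M. Ogihara. Polynomial-time membership comparable sets. *SIAM J. Comput.*, 1995.
17. R. Cole, U. Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. *Inf. Control*, 1986.
18. A. Goldberg, S. Plotkin, G. Shannon. Parallel symmetry-breaking in sparse graphs. *SIAM J. Discrete Math.*, 1988.
19. M. Parnas, D. Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. *Theor. Comput. Sci.*, 2007.
20. A. Balliu, S. Brandt, F. Kuhn, D. Olivetti. Distributed maximal matching and maximal independent set on hypergraphs. arXiv:2211.01945, 2022.
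21. F. Kuhn, Y. Maus, S. Weidner. Deterministic distributed ruling sets of line graphs. SIROCCO, 2018.

# Appendix

## A Theory

We first identify which of our problems are goal independent (A.1). We then prove the lower bounds (A.2, A.3), the upper bounds (A.4 to A.6), and the acyclic result (A.7).

### A.1 Goal Independence of the Hard Problems

Until a room opens, the state has the form $s[u]$. Afterwards there is no $\mathit{at}$ fact, so only $\mathit{flip}$ and $\mathit{cash}$ actions for that room can apply. No action deletes a goal fact.

**Lemma 1.** Let $t$ be a state produced by opening room $e$ from some $s[u]$.

(a) If $\varphi_e$ is satisfiable, no solution reaches $t$.

(b) Otherwise, from every state reachable from $t$, each missing goal fact has an acyclic subpolicy of size 1.

*Proof.* (a) Fix a satisfying assignment, and let every flip mark the literal that is false under it. Then $\mathit{cash}$ never applies. After at most $m$ flips no action applies, and at most $m+1$ of the $m+2$ jobs are done.

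(b) If some variable of $\varphi_e$ is fresh, flip it with the required job. Otherwise the flips define a full assignment. It falsifies some clause, so $\mathit{cash}$ applies with the required job. ∎

**Lemma 2.** Let $K\ge C$ and let $H$ have girth greater than $2K$. Suppose $\varphi_e$ is unsatisfiable whenever $1+(C-1)\operatorname{dist}(v,e)\le K$. Then $\mathbf P(H,\Phi,v)\in\mathrm{GI}(C,K)$.

*Proof.* Fix a job $j$ and a room containing $v$. Roaming in this room with job $j$ at each of its places is a subpolicy of size $C$ from $s[v]$.

Now let $\sigma$ be any subpolicy from $s[v]$ of size at most $K$. Let $F$ be the set of rooms it uses in states it reaches from $s[v]$. Then $|F|\le K$, and by (S1) we have $s[u]\in\operatorname{dom}\sigma$ for every place $u$ of every room in $F$.

These rooms and places form a connected subgraph of the incidence graph that contains $v$. By the girth assumption it is a tree. It has $C|F|$ edges, and hence $1+(C-1)|F|$ places. So $1+(C-1)|F|\le K$. Every $e\in F$ has $\operatorname{dist}(v,e)\le|F|$, so $\varphi_e$ is unsatisfiable.

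Every exit of $\sigma$ from $s[v]$ has a room of $F$ open. Thus Lemma 1(b) applies to every checkpoint other than $s[v]$. ∎

### A.2 Proof of Theorem 1

Represent a 3-CNF formula as a structure on its variables, with one ternary relation for each sign pattern of a clause. We use two known results.

- For every $k$, there are an unsatisfiable $\psi^-$ and a satisfiable $\psi^+$ that agree on all $\mathsf C^k$ sentences [10; 11, §3]. In particular, they have equally many variables.
- Two structures with distinguished tuples agree on all $\mathsf C^k$ formulas exactly when Duplicator wins the bijective $k$-pebble game from the position pebbling those tuples [12].

*Proof of Theorem 1.* We may assume $k\ge5$. Let $H$ have places $\mathbb Z_{2K}$ and rooms $e_i=(i,i+1)$. Its girth is $4K$. Let $\Phi^-$ put a copy of $\psi^-$ in every room. Let $\Phi^+$ be the same, except that $e_K$ holds $\psi^+$. Since $\operatorname{dist}(0,e_K)=K$, Lemma 2 shows that both problems $\mathbf P^\pm=\mathbf P(H,\Phi^\pm,0)$ are in $\mathrm{GI}(2,K)$.

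Say that the policy *allows $e$ at $i$* if it allows an applicable $\mathit{roam}$ action with room $e$ in $s[i]$. We claim that this relation is the same in both problems.

Duplicator wins the game on the two versions of $s[i]$, with their goals, as follows. She treats a pebble on a literal of $e_K$ as a pebble on its variable, and obtains a bijection $h$ from her strategy for $\psi^-$ and $\psi^+$. She maps these literals by $x\mapsto h(x)$ and $\neg x\mapsto\neg h(x)$, and fixes every other object. This preserves all facts among pebbled objects.

Now let Spoiler pebble the five arguments of an allowed, applicable $\mathit{roam}$ action in either problem. The matching tuple in the other problem has the same first four arguments and satisfies the same $\mathsf C^k$ formulas. It is therefore also allowed and applicable, which proves the claim.

If no room is allowed at 0, the policy fails on $\mathbf P^-$. Otherwise it allows $e_0$ or $e_{-1}$ there. In $\mathbf P^-$, rotation by $i$ is an isomorphism from $s[0]$ to $s[i]$ that fixes the goal. So the policy allows $e_i$ at every $i$, or it allows $e_{i-1}$ at every $i$.

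By the claim, the same holds in $\mathbf P^+$. A tie-breaking that always selects these rooms reaches every place and can open $e_K$. By Lemma 1(a), it is not a solution. ∎

### A.3 Proof of Theorem 2

**Lemma 3 (Forced Drift).** For every $C\ge2$ there are maps of arbitrarily large girth with the following property. For every function $f$ that assigns to each place a room containing it, there are places $v_C,\dots,v_1$ with
$$v_i\in f(v_{i+1})\quad(1\le i<C)\qquad\text{and}\qquad \operatorname{dist}(v_C,f(v_1))=C.$$

*Proof.* Set $d_C=1$, $d_{C-1}=3$, and $d_{i-1}=2d_i^2$ for $2\le i\le C-1$. We construct a map with $C$ types of places. Each room $e$ has one place $p_i(e)$ of each type $i$, and each place of type $i$ lies in exactly $d_i$ rooms. To begin, take the points of the grid $[d_1]\times\dots\times[d_C]$ as rooms, and its lines in direction $i$ as the places of type $i$.

We raise the girth by a standard covering construction. Replace the incidence graph $(V,E)$ by the graph on $V\times\mathbb Z_2^E$ in which each edge $\epsilon=\{a,b\}$ joins $(a,z)$ to $(b,z+\mathbf 1_\epsilon)$ for all $z$. This preserves the types and degrees. A cycle of the new graph projects to a closed non-backtracking walk that uses every edge an even number of times. The edges of that walk contain a cycle, so the girth at least doubles. Repeat until the girth is as large as required and at least $4C$.

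Fix $f$. Call every room *1-deep*. For $i<C$, call $e$ *$(i+1)$-deep* if $f(p_i(e))$ differs from $e$ and is $i$-deep. Let $\delta_i$ be the fraction of rooms that are not $i$-deep, so $\delta_1=0$.

A fraction $1/d_i$ of the rooms satisfy $f(p_i(e))=e$. A fraction at most $d_i\delta_i$ share their type-$i$ place with a room that is not $i$-deep. Hence
$$\delta_{i+1}\le 1/d_i+d_i\delta_i .$$
Since $2/d_{i-1}=1/d_i^2$, induction gives $\delta_{i+1}\le2/d_i$ for $1\le i<C$. Thus $\delta_C\le2/3$, and some room $e_C$ is $C$-deep.

Put $v_C=p_C(e_C)$. Since $d_C=1$, we have $f(v_C)=e_C$. For $i=C-1,\dots,1$, put $v_i=p_i(e_{i+1})$ and $e_i=f(v_i)$. Then $e_i$ is $i$-deep and differs from $e_{i+1}$. Consecutive places have different types, so the walk $v_C,e_C,v_{C-1},\dots,v_1,e_1$ never backtracks. It has $2C-1$ edges and the girth is at least $4C$, so it is a shortest path. ∎

The next lemma is the standard pruning argument (cf. [15, 16]).

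**Lemma 4.** Fix $M\ge2$. Suppose a polynomial-time algorithm, given a list of $M$ 3-CNF formulas, selects an entry and never selects the only satisfiable entry. Then $\mathrm P=\mathrm{NP}$.

*Proof.* To decide whether $\varphi$ is satisfiable, start with the list $(\varphi)$. For each variable $x$ in turn, replace every entry $\psi$ by $\psi\wedge x$ and $\psi\wedge\neg x$. Then, while there are at least $M$ entries, run the algorithm on $M$ of them and discard the selected one.

The list always has fewer than $2M$ entries, and it contains a satisfiable entry exactly when $\varphi$ is satisfiable. At the end each entry fixes all variables and can be evaluated. ∎

*Proof of Theorem 2.* Let $\pi$ be the policy. Fix a map $H$ from Lemma 3 with girth greater than $2K$. Its number $M$ of rooms is a constant. Given $M$ formulas, rename their variables apart and assign them to the rooms, giving $\Phi$.

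The objects, the goal and the states $s[u]$ do not depend on the starting place. Run $\pi$, within its time bound, on each $s[u]$. Let $f(u)$ be the room it uses, or any room containing $u$ if it returns no applicable action. Find $v_C,\dots,v_1$ as in Lemma 3, and select the formula of $e^*=f(v_1)$.

Suppose this is the only satisfiable formula. Since
$$1+(C-1)\operatorname{dist}(v_C,e^*)=C^2-C+1>K,$$
Lemma 2 gives $\mathbf P(H,\Phi,v_C)\in\mathrm{GI}(C,K)$. So $\pi$ solves this problem and uses room $f(u)$ in every state $s[u]$ that it reaches. It therefore reaches $s[v_C],\dots,s[v_1]$ and can open $e^*$, contradicting Lemma 1(a). Lemma 4 now gives $\mathrm P=\mathrm{NP}$. ∎

The same reduction shows that a policy computed by polynomial-size circuits would give $\mathrm{NP}\subseteq\mathrm{P/poly}$.

### A.4 Computing Minimal Covers Locally

Consider a family of nonempty sets that depends on an input $w$. Members and elements have names of length polynomial in $|w|$, and distinct members may have the same elements. The family is *local* if, given $w$, one can list in polynomial time the elements of any member and the members containing any element.

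Locality is preserved by passing to a subfamily decidable in polynomial time. It is also preserved by intersecting all members with a set decidable in polynomial time and dropping those that become empty.

An element is *private* if it lies in exactly one member. A *minimal subcover* is a subfamily with the same union in which every member has a private element.

We use the following result [17, 18]. For constant $\Delta$, a graph of maximum degree $\Delta$ with distinct $b$-bit vertex names can be properly coloured with $\Delta+1$ colours in $O(\log^* b)$ deterministic rounds. In each round, a vertex does $\operatorname{poly}(b)$ work on its own and its neighbours' labels. One vertex's colour thus depends on $2^{O(\log^*b)}\le\operatorname{poly}(b)$ vertices. It can be computed in polynomial time whenever neighbours can be listed in polynomial time.

**Lemma 5.** For constant $r$, every local family of sets of size at most $r$ has a local subfamily with the same union in which each member has an element lying in at most $r$ members.

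*Proof.* Perform $r+1$ rounds. In each round, every element nominates a surviving member that contains it. It chooses the first one that it has not nominated before, if there is one, and otherwise the first. Members not nominated in this round are removed. Each round preserves the union and locality.

A member that survives all rounds was nominated twice by one of its at most $r$ elements, say $x$. At the second nomination, every surviving member containing $x$ had been nominated by $x$ in one of at most $r$ earlier rounds. So $x$ lies in at most $r$ survivors. ∎

**Lemma 6.** For constant $r$, every local family of sets of size at most $r$ has a local minimal subcover.

*Proof.* We use induction on $r$. For $r=0$ the family is empty. Otherwise apply Lemma 5, and call an element *light* if it lies in at most $r$ of the remaining members. Join two members if they share a light element. This graph has degree at most $r(r-1)$, so we can colour it as above.

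Process the colours in order. At colour $c$, let $\mathcal G$ be the current family. Let $\mathcal A$ consist of its members of colour $c$ that have no private element in $\mathcal G$. Let $X$ be the set of elements covered by $\mathcal A$ but not by $\mathcal G\setminus\mathcal A$.

Each member of $\mathcal A$ has a light element $x$. As $x$ is not private, it lies in another member of $\mathcal G$. That member has a different colour, so $x\notin X$. The nonempty intersections of members of $\mathcal A$ with $X$ therefore form a local family of sets of size at most $r-1$. By induction, this family has a local minimal subcover. Keep the corresponding members of $\mathcal A$, and delete the other members of $\mathcal A$.

The union is unchanged, and every remaining member of colour $c$ has a private element. Later deletions keep that element private. After the last colour we therefore have a minimal subcover. There are constantly many stages, and a membership test at one stage makes polynomially many calls to earlier tests. So the result is local. ∎

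### A.5 Proof of Theorem 3

The *stack* of subpolicies $\tau_1,\dots,\tau_k$ for $g$ is defined on the union of their domains. It maps $s$ to $\tau_i(s)$, where the *index* $i$ of $s$ is the largest one with $s\in\operatorname{dom}\tau_i$.

**Lemma 7.** The stack is a subpolicy for $g$. It is acyclic if every $\tau_i$ is.

*Proof.* Conditions (S1) and (S3) are inherited. From a state of index $i$, take a $\tau_i$-path to an exit. The stack follows this path until it ends or meets a state of larger index. Downward induction on $i$ gives (S2). The index never decreases along a transition, so any cycle of the stack is a cycle of a single $\tau_i$. ∎

*Proof of Theorem 3.* We use the construction of Section 5 with $w=(O,G,g)$.

*Running time.* A predecessor of a state is determined by a ground action, one of its outcomes, and the previous truth values of the constantly many facts in that outcome. So predecessors can be listed in polynomial time. A patch covering $s$ is rooted fewer than $C$ steps before $s$, and the patches with a given root can be listed in polynomial time. Hence the patches form a local family. Applying Lemma 6 $C$ times gives local families $\mathcal F_1,\dots,\mathcal F_C$ and polynomial-time tests for the sets $W_i$.

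*The selection is well defined.* By minimality, each member of $\mathcal F_i$ covers a state of $W_i\setminus W_{i+1}$. A member of $\mathcal F_C$ belongs to all of $\mathcal F_1,\dots,\mathcal F_C$. It thus covers $C$ distinct states outside $W_{C+1}$, and no others. Since $\mathcal F_C$ covers $W_{C+1}$, this set is empty. So $\sigma_s$ exists for all $s\in W_1$ and is computable in polynomial time.

Let the *height* of $\sigma\in\mathcal F_1$ be the largest $i$ with $\sigma\in\mathcal F_i$. We claim:

> (∗) If $\sigma\in\mathcal F_1$ covers $t$, then $\sigma_t=\sigma$ or $\sigma_t$ has greater height than $\sigma$.

Let $i$ be largest with $t\in W_i$. If $\sigma$ has height at least $i$, it is the unique member of $\mathcal F_i$ covering $t$. Otherwise $\sigma_t\in\mathcal F_i$ is higher. This proves (∗). It follows that $\pi_g$ is the stack of $\mathcal F_1$ in order of height. By Lemma 7, $\pi_g$ is a subpolicy for $g$ with domain $W_1$.

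*Exits are checkpoints.* Let $s$ be a checkpoint of a $\mathrm{GI}(C,C^2-C+1)$ problem, with $g\in G\setminus s$. Then $s\in W_1$. Consider any run $s=t_0,\dots,t_\ell$ of $\pi_g$ that ends in an exit. Let $\tau_1,\dots,\tau_k$ be the sequence $\sigma_{t_0},\dots,\sigma_{t_{\ell-1}}$ with consecutive repetitions removed.

By (S1), the patch $\sigma_{t_j}$ covers $t_{j+1}$ whenever $j+1<\ell$. So consecutive patches $\tau_i$ share a state, and by (∗) their heights strictly increase. Hence $k\le C$, and their stack has size at most
$$1+k(C-1)\le C^2-C+1 .$$
By (∗), this stack agrees with $\pi_g$ along the run. Thus $t_\ell$ is one of its exits from $s$, and is a checkpoint.

*Conclusion.* By (S3), the first missing goal fact stays the same until it is achieved. From each non-goal checkpoint, the policy therefore reaches with probability 1 a checkpoint containing more goal facts. After at most $|G|$ such phases it reaches the goal. ∎

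### A.6 Proof of Theorem 4

Theorem 3 covers $K\ge C^2-C+1$, which includes all cases with $C=1$. Theorem 2 gives necessity. It remains to solve all $\mathrm{GI}(C,C)$ problems assuming $\mathrm P=\mathrm{NP}$.

Call $s$ *unsound* if there is a sequence $s=u_0,\dots,u_\ell$ in which each $u_{i+1}$ is an exit of $\gamma_{u_i}$ from $u_i$, and $u_\ell$ is a non-goal state with $\gamma_{u_\ell}$ undefined. Each step gains a goal fact, so $\ell\le|G|$. Unsoundness is thus in NP, and hence in P. In a $\mathrm{GI}(C,C)$ problem, $s_0$ is sound.

A *candidate* at $s$ is a subpolicy for $g(s)$ of size at most $C$, rooted at $s$, whose exits are all sound. Every sound non-goal state $s$ has the candidate $\gamma_s$. The policy picks the first candidate that minimises the length of a shortest path from $s$ to an exit, and returns that candidate's action at $s$.

Each successor is either a sound exit or has a candidate, namely a restriction of the chosen one. Moreover, some successor is an exit or has a candidate with a strictly shorter path. So from every non-goal state it reaches, the policy can gain a goal fact, and it never loses one. It is therefore a solution. ∎

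### A.7 Proof of Theorem 5

If $\mathrm P=\mathrm{NP}$, the argument of A.6 applies with acyclic subpolicies throughout.

*Upper bound.* In state $s$, let $\sigma_s$ be the first acyclic subpolicy for $g(s)$ from $s$ of least size $c(s)$, searching sizes up to $C$. Return $\sigma_s(s)$. By minimality, $\sigma_s$ is rooted at $s$. By acyclicity, every other state $t$ in its domain has $c(t)<c(s)$.

Hence each run from a non-goal checkpoint $t_0$ reaches an exit $t_\ell$, and $c(t_j)\le C-j$ for $j<\ell$. Stack $\sigma_{t_0},\dots,\sigma_{t_{\ell-1}}$. The stack is acyclic by Lemma 7. It follows the run, because for $i>j$ we have $c(t_j)>c(t_i)$ and so $t_j\notin\operatorname{dom}\sigma_{t_i}$. Consecutive domains intersect, so its size is at most
$$C+\sum_{j=1}^{C-1}(C-j-1)=\binom C2+1 .$$
For $K\ge\binom C2+1$, the exit $t_\ell$ is thus a checkpoint, and we conclude as in A.5.

*Lower bound.* Let $C\le K\le\binom C2$, so that $C\ge3$. Keep $\mathit{flip}$ and $\mathit{cash}$, and replace $\mathit{roam}$ by two schemata, both of which delete $\mathit{at}(u)$.

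- $\mathit{go}(u,v,v')$ requires $\mathit{at}(u)$ and $\mathit{arc}(u,v,v')$. It adds either $\mathit{at}(v)$ or $\mathit{at}(v')$.
- $\mathit{enter}(u,e,j)$ requires $\mathit{at}(u)$ and $\mathit{in}(u,e)$. It adds $\mathit{open}(e)$ and $\mathit{done}(j)$.

The rooms are the binary strings of length $C-1$. Formulas and jobs are as before, so Lemma 1 still holds. The places are all pairs $(z,h)$, where $z$ is a binary string of length at most $C-1$ and $h$ assigns a bit to each proper extension of $z$ of length at most $C-2$. Write $h_y$ for the restriction of $h$ to proper extensions of $y$.

A place with $|z|=C-1$ lies in room $z$ and has no arcs. Any other place lies in no room and has one arc for each bit $b$. The first outcome of this arc is $(y,h_y)$ with $y=zb$. If $|y|\le C-2$, the second outcome is $(y',h_{y'})$ with $y'=y\,h(y)$. Otherwise the two outcomes coincide.

From a start $(\varepsilon,h)$, only places $(z,h_z)$ are reachable, and we name them by $z$. Choose $b=0$ at $\varepsilon$ and $b=h(z)$ thereafter, and finally enter the room. This reaches exactly one string of each length, so it is an acyclic subpolicy of size $C$.

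Suppose a polynomial-time memoryless policy $\pi$ solves all $\mathrm{GI}^{\mathrm{ac}}(C,K)$ problems. Given $2^{C-1}$ formulas, put them in the rooms. At each place $u$ with arcs, let $f(u)$ be the bit that $\pi$ chooses in $s[u]$, or 0 if it returns no applicable action. Define $h$ by
$$h(z)=1-f(z,h_z),$$
from longer strings to shorter ones. Let $z_0=\varepsilon$, and let $z_{i+1}$ extend $z_i$ by the bit $f(z_i,h_{z_i})$. Select the formula of room $z^*=z_{C-1}$.

Consider any subpolicy from $(\varepsilon,h)$ that can open $z^*$. For $2\le i\le C-1$, the arc from $z_{i-2}$ towards $z^*$ has second outcome $y_i=z_{i-1}h(z_{i-1})$. This is the sibling of $z_i$, so it is not a prefix of $z^*$. The subpolicy can therefore reach $z^*$ only through all of $z_0,\dots,z_{C-1}$, and it also reaches every $y_i$.

Following first outcomes from $y_i$ gives $C-i$ states of the subpolicy in the subtree of $y_i$. These subtrees are disjoint from each other and from the path. The size is thus at least
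$$C+\sum_{i=2}^{C-1}(C-i)=\binom C2+1>K .$$

Suppose the selected formula is the only satisfiable one. By Lemma 1(b), the problem starting at $(\varepsilon,h)$ is then in $\mathrm{GI}^{\mathrm{ac}}(C,K)$, so $\pi$ solves it. But $\pi$ can follow $z_0,\dots,z_{C-1}$ and open $z^*$, contradicting Lemma 1(a). Lemma 4 gives $\mathrm P=\mathrm{NP}$. ∎
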